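# Learning Partially Linear Bayes Denoisers from $k$ Noise Moments: The Optimal Rate for Independent Noise with Gaussian-Type Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A denoiser that responds almost linearly to the noise can be trained from noisy images and the noise variance alone. Ke and Schönlieb bound the resulting error by $O(\epsilon)$, where $\epsilon$ is the size of the nonlinear residual, and by $O(\epsilon^2)$ when there is only one clean image. We determine how much of this gap is closed by knowing $k\ge2$ moments of the noise. We assume that, given the image, the noise is pixelwise independent, has a regular density with Gaussian-type tails, and has known, image-independent moments up to order $k$. We also assume that the Bayes denoiser has residual at most $\epsilon$ per pixel. With unlimited noisy data, an explicit convex loss then has excess mean squared error $O(\epsilon^{2k/(k+2)})$ per pixel, uniformly in the image size. No method has a better rate once the noise class contains two laws with different moments of order $k+1$. Moment matching alone does not achieve this rate. For every $k$, there are examples in which the moment-matched loss has error at least of order $\epsilon$ when the residual is constrained, and $\epsilon^{4/3}$ when it is penalized quadratically.

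## I. Introduction

Image denoisers often have to be trained without clean images. If the noise distribution is known, the mean squared error (MSE) can in many cases be replaced by an unbiased estimate computed from noisy images. If only a few moments of the noise are known, such estimates are biased, and the bias depends on how nonlinear the denoiser is.

Ke and Schönlieb [1] made this dependence quantitative. For a noisy image $y=x+n$, they decompose a denoiser as
$$R(y)=g(x)+L_xn+e,$$
with $g$ arbitrary and $L_x$ linear. They call $R$ *partially linear* when the residual $e$ is small. Among denoisers with residual at most $\epsilon$, the minimizer of their loss lies within squared distance $O(\epsilon)$ of the supervised minimizer [1, Proposition 4]. For a prior concentrated on one image they improve this to $O(\epsilon^2)$. Their loss uses two moments of the noise. Later experiments showed that matching a third moment can help substantially [2], so one may hope that further moments give the quadratic rate for general priors.

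In this work we find the exact rate with $k$ known moments. Our setting has three restrictions: the noise is pixelwise independent with Gaussian-type tails and image-independent moments up to order $k$, the Bayes denoiser itself has residual at most $\epsilon$, and noisy data are unlimited. The noise law is otherwise unknown and may depend on the whole image. The results are as follows.

| Method | Worst-case excess MSE per pixel | Reference |
|---|---|---|
| Cumulant-corrected loss, $L^1$ penalty on a $k$th derivative | at most $C\epsilon^{2k/(k+2)}$ | Theorem 4 |
| Any method, if moment $k+1$ is undetermined | at least $c\,\epsilon^{2k/(k+2)}$ | Theorem 5 |
| Loss of [1], first $k$ moments Gaussian, residual constrained | at least $c\,\epsilon$ | Theorem 7(i) |
| The same loss, residual penalized with the best weight | at least $c\,\epsilon^{4/3}$ | Theorem 7(ii) |

The optimal exponents for $k=2,3,4,5,\dots$ are thus $1,\frac65,\frac43,\frac{10}7,\dots$. The first is the exponent of [1], and our main interest is in $k\geq3$. Each further moment improves the exponent, and no finite number of moments brings it to $2$. The loss that attains these rates does not use $\epsilon$.

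## II. Related work

### A. Unsupervised denoising with partial knowledge of the noise

For Gaussian noise, Stein's unbiased risk estimate (SURE) [3] and the recorruption loss of [1], [4] are unbiased. For pixelwise independent noise of known variance, an unbiased loss exists for denoisers whose $i$th output is affine in the $i$th input [5].

Apart from [1], the closest work is by Monroy, Bacca and Tachella [2]. They expand the bias of recorruption in a Taylor series and match moments to remove its leading terms. They do not derive an error rate for the trained denoiser. Other methods learn the noise level or the recorruption itself [6], [7]; see [8] for a survey. Liang [9] constructs denoisers under moment conditions on the noise, with the different aim of recovering the signal distribution. To our knowledge, no rate better than $O(\epsilon)$ was known for general priors from any finite number of noise moments.

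### B. Stein identities and regularization

The expansion in Lemma 1 is the classical cumulant expansion [10]. Its remainder is a version of Fathi's higher-order Stein kernel [11], and the variance bound in that lemma goes back to Cacoullos [12]. First-order kernels are used in [13] to bound the bias of SURE for non-Gaussian noise.

Penalties on the $L^1$ norm of a derivative come from spline regression [14]. The exponent $4/3$ in Theorem 7 is the familiar saturation exponent of Tikhonov regularization [15]. Our lower bound uses two standard ideas: exchanging summands between signal and noise, and writing the score of a sum as a conditional expectation. The main new step is Proposition 3, an approximation theorem for posterior means that holds uniformly over priors.

## III. The proposed method

Let $y=x+n\in\mathbb R^m$ be the input of the denoiser, with $\mathbb E\|x\|^2<\infty$. Fix an integer $k\ge2$ and a number $\Lambda\ge1$. We call a density $f$ on $\mathbb R$ *$\Lambda$-regular* if it is positive, is $C^1$, has mean zero, and $\psi=-f'/f$ satisfies
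$$|t|/\Lambda-\Lambda\ \le\ \operatorname{sign}(t)\,\psi(t)\ \le\ \Lambda(1+|t|).\tag{1}$$
This is what we mean by Gaussian-type tails. Our assumptions are:

- **(A1)** Given $x$, the entries $n_1,\dots,n_m$ are independent.
- **(A2)** Given $x$, each $n_i$ has a $\Lambda$-regular density, which may depend on $i$ and $x$.
- **(A3)** These densities all have the same known cumulants $\kappa_2,\dots,\kappa_k$.

Let $R_0(y)=\mathbb E(x\mid y)$ be the Bayes denoiser. We normalize all errors per pixel:
$$\mathcal J_{\rm mse}(R)=\tfrac1m\mathbb E\|R(y)-x\|^2,\qquad 
\operatorname{Res}(R)=\tfrac1m\,\mathbb E\min_{g,L}\mathbb E\big(\|R(y)-g-Ln\|^2\mid x\big),$$
$$\mathcal E(R)=\mathcal J_{\rm mse}(R)-\mathcal J_{\rm mse}(R_0)=\tfrac1m\mathbb E\|R(y)-R_0(y)\|^2 .$$
The partially linear class of [1] is $\mathcal R_\epsilon=\{R:\operatorname{Res}(R)\le\epsilon^2\}$.

Let $\mathcal P_k(\epsilon)$ be the set of joint laws of $(x,n)$, or *models*, that satisfy (A1)–(A3) and $R_0\in\mathcal R_\epsilon$. In these models $R_0$ is the best member of $\mathcal R_\epsilon$, so $\mathcal E$ is the squared distance bounded in [1, Proposition 4]. A *learner* is a rule that maps the law of $y$ to a denoiser.

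We write $\lesssim$ and $\asymp$ for inequalities up to constants. In this section and in the Appendix, the constants depend only on $k$ and $\Lambda$.

**Remark 1 (Recorruption).** In [1], an image $y^\circ=x+n^\circ$ is recorrupted to $y=y^\circ+\alpha z$, and the loss is $\mathbb E\|R(y)-(y^\circ-z/\alpha)\|^2$. Our $y$ and $n$ then correspond to their $\hat y$ and $\hat n$. Suppose that the entries of $n^\circ$ are conditionally independent and centered with variance $\sigma^2$, and that $z\sim N(0,\sigma^2I)$.

Assumption (A2) holds if each $n_i^\circ$ is a variable $\xi$ with $|\xi|\le B$, possibly discrete, plus an optional independent Gaussian. Indeed, $n_i$ is then $\xi+N(0,s^2)$ with $\alpha^2\sigma^2\le s^2\le(1+\alpha^2)\sigma^2$, and $\psi(t)=(t-\mathbb E(\xi\mid n_i=t))/s^2$.

If $p$ is the density of $y$, Tweedie's formula gives $\mathbb E(z\mid y)=-\alpha\sigma^2\nabla\log p(y)$. Up to an additive constant, the loss of [1] per pixel is therefore
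$$\mathcal J(R)=\tfrac1m\mathbb E\|R(y)-T(y)\|^2,\qquad T(y)=y+\kappa_2\nabla\log p(y),\tag{2}$$
where $\kappa_2=(1+\alpha^2)\sigma^2$.

### A. A loss built from $k$ moments

The following facts about the noise are proved in Appendix A.

**Lemma 1.** *Let the scalar variable $n$ have a $\Lambda$-regular density $f$ and cumulants $\kappa_l$.*

*(a) The moments and exponential moments of $|n|$ are bounded in terms of $\Lambda$ and their order.*

*(b) The function $\tau(t)=f(t)^{-1}\int_t^\infty sf(s)\,ds$ satisfies $\tau\asymp1$. Also, $\operatorname{Var}u(n)\lesssim\mathbb E\,u'(n)^2$ for $u\in C^1$.*

*(c) There is a function $V$ with $|V|\lesssim1$ such that*
$$\mathbb E\,n\,u(n)=\sum_{l=1}^{k-1}\frac{\kappa_{l+1}}{l!}\,\mathbb E\,u^{(l)}(n)+\mathbb E\,V(n)u^{(k)}(n)\tag{3}$$
*for all $u\in C^k$ with $u\in L^2(f)$ and $u',\dots,u^{(k)}\in L^1(f)$.*

Write $\partial_i=\partial/\partial y_i$. We call a denoiser $R$ *admissible* if $R(y)$ is square integrable, each $R_i$ is $C^k$ in $y_i$, and $\partial_i^lR_i(y)$ is integrable for $1\le l\le k$. For such $R$, define
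$$\mathcal J_k(R)=\frac1m\sum_{i=1}^m\mathbb E\Big[(R_i-y_i)^2+2\sum_{l=1}^{k-1}\frac{\kappa_{l+1}}{l!}\,\partial_i^lR_i\Big]+\lambda\,\Omega(R),$$
$$\Omega(R)=\frac1m\sum_{i=1}^m\mathbb E\,|\partial_i^kR_i| .$$
This loss is convex in $R$. It involves only the law of $y$ and the known cumulants.

**Proposition 2.** *There is $\lambda_0=\lambda_0(k,\Lambda)\ge1$ such that, under (A1)–(A3), for $\lambda\ge\lambda_0$ and admissible $R$,*
$$\mathcal J_{\rm mse}(R)\le\mathcal J_k(R)-\kappa_2\le\mathcal J_{\rm mse}(R)+2\lambda\,\Omega(R).$$

*Proof.* We have
$$\mathbb E(R_i-x_i)^2=\mathbb E(R_i-y_i)^2+2\,\mathbb E\,n_i(R_i-y_i)+\kappa_2 .$$
Condition on $x$ and on the other entries of $n$, and apply (3) to the middle term. With $V_i$ the corresponding kernel, this gives
$$\mathcal J_k(R)-\kappa_2-\mathcal J_{\rm mse}(R)=\frac1m\sum_i\mathbb E\big[\lambda|\partial_i^kR_i|-2V_i\,\partial_i^kR_i\big].$$
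Take $\lambda_0$ to be at least twice the bound on $|V|$ in Lemma 1. ∎

### B. Approximating a partially linear posterior mean

By Proposition 2, it suffices to find a denoiser close to $R_0$ with small $\Omega$. We first do this for one pixel.

A *scalar model* consists of a latent variable $\theta$, a real signal $x=x(\theta)$, and noise $n$ with a $\Lambda$-regular conditional density $f_\theta$. Put $y=x+n$ and
$$p_\theta(t)=f_\theta(t-x),\qquad p=\mathbb E\,p_\theta,\qquad h(t)=\mathbb E(n\mid y=t),$$
$$\epsilon_*^2=\mathbb E\min_{a\text{ affine}}\int(h-a)^2p_\theta .$$

**Proposition 3.** *For every scalar model and every $\ell\ge1$,*
$$\inf_{G\in C_c^\infty(\mathbb R)}\int\big[(G-h)^2+|G^{(k)}|\big]\,p\ \lesssim\ \ell^4\epsilon_*^2+\ell^{-2k}.\tag{4}$$

The proof is in Appendix A. If $p$ varied slowly, one could smooth $h$ at scale $\ell$. For a general prior, $p$ has narrow peaks and deep valleys, and such smoothing would carry errors from regions of negligible mass into regions of large mass. We therefore move the curvature of $h$ only along paths on which $p$ grows by at most a constant factor. Some curvature is then trapped in valleys. Its cost is small because a posterior mean with small residual leaves very little mass in narrow valleys.

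### C. Learning a denoiser from the law of the noisy image

**Theorem 4.** *Let $\lambda\ge\lambda_0$ and $\delta\geq0$. Let $\hat R$ be admissible, with $\mathcal J_k(\hat R)\le\inf\mathcal J_k+\delta$, where the infimum is over admissible denoisers. For every $m$, every $\epsilon\in(0,1]$ and every model in $\mathcal P_k(\epsilon)$,*
$$\mathcal E(\hat R)\le C(k,\Lambda)\,\lambda\,\epsilon^{2k/(k+2)}+\delta .$$

*Proof.* Proposition 2 gives
$$\mathcal E(\hat R)\le 2\lambda\inf_R\big[\mathcal E(R)+\Omega(R)\big]+\delta.\tag{5}$$

Fix $i$ and condition on the other pixels $y_{-i}$. By (A1), this yields a scalar model in which $\theta$ is the whole image $x$, drawn from its law given $y_{-i}$. In this model $h(y_i)=y_i-R_{0,i}(y)$. Denote its residual by $\epsilon_i(y_{-i})$.

Let $R_0=g(x)+L_xn+e$ be the optimal decomposition. For fixed $(x,y_{-i})$, the expression $y_i-g_i(x)-(L_xn)_i$ is affine in $y_i$. Hence $\epsilon_i^2\le\mathbb E(e_i^2\mid y_{-i})$, and
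$$\frac1m\sum_i\mathbb E\,\epsilon_i^2\le\epsilon^2 .$$

Choose a sequence $G_1=0,G_2,\dots$ that is dense in $C_c^\infty$ for the $C^k$ norm. For each $y_{-i}$, let $G$ be the first of $G_1,\dots,G_N$ that minimizes the integral in (4), and set $R_i(y)=y_i-G(y_i)$. This defines a measurable, admissible denoiser. Letting $N\to\infty$, dominated convergence and Proposition 3 give
$$\inf_R\big[\mathcal E(R)+\Omega(R)\big]\lesssim\ell^4\epsilon^2+\ell^{-2k}.$$
Take $\ell=\epsilon^{-1/(k+2)}$ and use (5). ∎

**Remark 2 (Symmetric noise).** For symmetric noise, $\kappa_3=0$ is known without any measurement. Then $\mathcal J_3$ is ordinary SURE plus an $L^1$ penalty on $\partial_i^3R_i$. Under the assumptions of Theorem 4, symmetry and a known variance thus already give the rate $\epsilon^{6/5}$.

## IV. Lower bounds and examples

In this section, constants may also depend on the noise densities named in each statement. They never depend on $m$ or $\epsilon$.

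### A. A lower bound for all learners

**Theorem 5.** *Let $f_0,f_1$ be $\Lambda$-regular densities whose moments agree up to order $k$ and differ at order $k+1$. For every $m$ and $\epsilon\in(0,1]$, there are two models $j=0,1$ with the following properties.*

1. *In model $j$, the noise is i.i.d. with density $f_j$ and independent of the image.*
2. *In both models, $R_0\in\mathcal R_\epsilon$.*
3. *The law of $y$ is the same in both models.*
4. *Every denoiser has $\mathcal E(R)\gtrsim\epsilon^{2k/(k+2)}$ on average over the two models.*

*Proof.* We construct one pixel. Independent copies then give every $m$, with the same residuals and the same distance between the two Bayes denoisers, both per pixel.

Let $N$ be a positive multiple of $k+2$. Let $S$ be a sum of $N$ independent variables with density $f_0$. Independently, let $W_0\sim f_0$ and $W_1\sim f_1$, and put
$$y=S+W_0+W_1 .$$
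In model $j$, the noise is $W_j$ and the signal is $y-W_j$. Properties 1 and 3 follow.

Let $h_j=\mathbb E(W_j\mid y)$ and $D=h_1-h_0$. The Bayes denoisers are $y-h_j$. Exchangeability gives $(N+1)h_0+h_1=y$, so
$$h_0=\frac{y-D}{N+2},\qquad h_1=\frac{y+(N+1)D}{N+2}.\tag{6}$$
Apply (3) to $W_1$ and to $W_0$, and subtract. The cumulant terms cancel. For $u$ a polynomial or in $C_c^\infty$, we obtain
$$\mathbb E\,D(y)u(y)=\mathbb E\,U\,u^{(k)}(y),\qquad U=V_1(W_1)-V_0(W_0),\qquad |U|\lesssim1.\tag{7}$$

**I) The Bayes denoisers are far apart.** Taking $u(t)=t^k$ in (3) shows that $k!\,\mathbb EU=\mathbb EW_1^{k+1}-\mathbb EW_0^{k+1}$. By (7), $\mathbb E\,D(y)y^k$ equals this nonzero constant. Since $\mathbb E\,y^{2k}\lesssim N^k$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,D(y)^2\gtrsim N^{-k}.\tag{8}$$

**II) Their residuals are small.** Split the summands of $S$ into $k+2$ equal blocks. Let $Z_j$ be the average of $-f_0'/f_0$ over block $j$, and let $\Pi_j=Z_1\cdots Z_j$, with $\Pi_0=1$. The $Z_j$ are independent averages of centered variables having all moments. Thus $\|\Pi_j\|_q\lesssim N^{-j/2}$ for each fixed $q<\infty$.

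Integrate by parts in one block at a time, and use (7). For $u\in C_c^\infty$ and $j=0,1,2$,
$$\mathbb E\,u^{(j)}(y)=\mathbb E\,\Pi_ju(y),\qquad \mathbb E\,D(y)u^{(j)}(y)=\mathbb E\,U\Pi_{k+j}u(y).$$
Let $p$ be the density of $y$. Both $p$ and $Dp$ are $C^2$, being convolutions with $f_0*f_0$. Therefore
$$\frac{p^{(j)}}p=(-1)^j\,\mathbb E(\Pi_j\mid y),\qquad\frac{(Dp)^{(j)}}p=(-1)^j\,\mathbb E(U\Pi_{k+j}\mid y).$$
Insert these expressions into
$$D''=\frac{(Dp)''}p-2\,\frac{(Dp)'}p\,\frac{p'}p-D\,\frac{p''}p+2D\Big(\frac{p'}p\Big)^2 .$$
The inequalities of Jensen and Hölder give $\mathbb E\,D''(y)^2\lesssim N^{-k-2}$.

In either model, apply the variance bound of Lemma 1(b) twice, conditionally on $x$. This gives $\operatorname{Res}(D)\lesssim\mathbb E\,D''(y)^2$. By (6), $\operatorname{Res}(R_0)\le\operatorname{Res}(D)\lesssim N^{-k-2}$.

Now choose $N\asymp\epsilon^{-2/(k+2)}$ large enough for property 2. For any denoiser, the two excess errors add up to at least $\frac12\mathbb E\,D(y)^2$. Property 4 follows from (8). ∎

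**Corollary 6.** *Suppose that some $\Lambda_0$-regular density has cumulants $\kappa_2,\dots,\kappa_k$, and let $\Lambda\ge\Lambda_0+1$. Then, uniformly in $m$ and $\epsilon\in(0,1]$,*
$$\inf_{\text{learners}}\ \sup_{\mathcal P_k(\epsilon)}\ \mathcal E\ \asymp\ \epsilon^{2k/(k+2)} .$$

*Proof.* For the upper bound, use Theorem 4 with $\lambda=\lambda_0$ and $\delta=\epsilon^2$. For the lower bound, let $f_0$ be the given density and let $\zeta\in C_c^\infty$ be a probability density. For small $\eta>0$, the density $f_1=f_0+\eta\zeta^{(k+1)}$ is $(\Lambda_0+1)$-regular. Its moments first differ from those of $f_0$ at order $k+1$. A learner returns the same denoiser in both models of Theorem 5. ∎

### B. Constraining or penalizing the residual

We next examine the loss (2) when the first $k$ moments of the noise are Gaussian. A Gaussian auxiliary vector then already satisfies the moment-matching conditions of [2] up to order $k$.

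**Theorem 7.** *Let $f$ be a non-Gaussian $\Lambda$-regular density whose first $k$ moments are those of $N(0,1)$. Let $m=2$, with independent noise $n_1\sim f$ and $n_2\sim N(0,1)$, independent of $x$. For all sufficiently small $\epsilon$, the following hold.*

*(i) There is a prior with $R_0\in\mathcal R_\epsilon$ for which the minimizer of $\mathcal J$ over $\mathcal R_\epsilon$ has $\mathcal E\gtrsim\epsilon$.*

*(ii) There is a prior with $R_0\in\mathcal R_\epsilon$ for which, for every $\gamma\ge0$, the minimizer of $\mathcal J+\gamma\operatorname{Res}$ has $\mathcal E\gtrsim\epsilon^{4/3}$.*

Such noise arises in Remark 1 for every $\alpha>0$. Take $\sigma^2=1/(1+\alpha^2)$, let $n_2^\circ$ be Gaussian, and let $n_1^\circ/\sigma$ have the $k$-point Gauss–Hermite law.

*Proof.* Let $M\ge2$ and $0<\eta\le1/4$, and write $\phi_M$ for the $N(0,M)$ density. Take $x_1=0$, and give $x_2$ the density
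$$\phi_{M-1}(t)\Big(1+\eta\,e^{1/(2M-2)}\sin\frac{\sqrt M\,t}{M-1}\Big).$$
The factor in parentheses lies in $[\frac12,\frac32]$. Gaussian convolution shows that $y_2$ has density $\phi_M(t)(1+\eta\sin(t/\sqrt M))$. Hence $R_0=(0,T_2)$, where
$$T_2(t)=\Big(1-\frac1M\Big)t+\frac\eta{\sqrt M}\,b_\eta\Big(\frac t{\sqrt M}\Big),\qquad b_\eta(s)=\frac{\cos s}{1+\eta\sin s}.$$

Since $|T_2''|\lesssim\eta M^{-3/2}$, Taylor's formula gives $\operatorname{Res}(R_0)\lesssim\eta^2M^{-3}$. We shall take $M\le\epsilon^{-1/2}$ and $\eta=c_0\epsilon M^{3/2}$, with $c_0$ small enough that $\eta\leq 1/4$ and $R_0\in\mathcal R_\epsilon$. By compactness, the $L^2(\phi_1)$ distance from $b_\eta$ to the affine functions is bounded below for $\eta\in[0,\frac14]$. Therefore, in $L^2$ of the law of $y_2$,
$$\operatorname{dist}(T_2,\text{affine})\gtrsim\eta M^{-1/2}\asymp\epsilon M.\tag{9}$$

For a scalar function $u(y)$, let $Qu$ be its residual after projection onto $1,n_1,n_2$, conditionally on $x$. Put $A=Q^*Q$, so that $Au=\mathbb E(Qu\mid y)$ and $\operatorname{Res}(R)=\frac12\sum_i\langle R_i,AR_i\rangle$. The unique minimizer of $\mathcal J+\gamma\operatorname{Res}$ is
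$$R_i^\gamma=(I+\gamma A)^{-1}T_i .$$

**I) The first pixel.** Here $T_1=n_1-\psi(n_1)$, which is nonzero because $f$ is not Gaussian. It is orthogonal to $1,n_1,n_2$, so $AT_1=T_1$. Thus $R^\gamma_1=T_1/(1+\gamma)$.

**II) The second pixel.** By independence, $A$ preserves the functions of $y_2$, and it annihilates the affine ones. Suppose for the moment that $\eta=0$. The orthonormal Hermite polynomials satisfy
$$H_j\Big(\frac{x_2+n_2}{\sqrt M}\Big)=\sum_{l=0}^j\mathbb P\big(\mathrm{Bin}(j,1/M)=l\big)^{1/2}\,H_{j-l}\Big(\frac{x_2}{\sqrt{M-1}}\Big)H_l(n_2).$$
The operator $Q$ keeps the terms with $l\ge2$. The images for different $j$ are orthogonal, and for $j\geq 2$ their squared norms are at least $M^{-2}$. Comparing densities, we obtain for every $\eta\le1/4$
$$\|Qu\|^2\ge\frac{\operatorname{dist}(u,\text{affine})^2}{3M^2}\qquad\text{for all }u=u(y_2).$$
By the spectral theorem, $\|T_2-R_2^\gamma\|\ge\frac\gamma{\gamma+3M^2}\operatorname{dist}(T_2,\text{affine})$.

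Combining the two pixels with (9) gives
$$\mathcal E(R^\gamma)\gtrsim\frac1{(1+\gamma)^2}+\epsilon^2M^2\Big(\frac\gamma{\gamma+M^2}\Big)^2.\tag{10}$$

For (ii), take $M=\epsilon^{-1/3}$. The first term of (10) is $\gtrsim\epsilon^{4/3}$ when $\gamma\le M^2$, and the second is $\gtrsim\epsilon^{4/3}$ when $\gamma\ge M^2$.

For (i), take $M=\epsilon^{-1/2}$. The function $\gamma\mapsto\operatorname{Res}(R^\gamma)$ is continuous, tends to zero, and is at least $\|T_1\|^2/(2(1+\gamma)^2)$. For small $\epsilon$ it therefore equals $\epsilon^2$ at some $\gamma\gtrsim1/\epsilon=M^2$. This $R^\gamma$ is the unique minimizer of $\mathcal J$ over $\mathcal R_\epsilon$. By (10), $\mathcal E(R^\gamma)\gtrsim\epsilon^2M^2=\epsilon$. ∎

The constrained estimator thus misses the optimal rate for every $k\ge3$, and the penalized one for every $k\ge5$. This happens although both are given the exact functional $\operatorname{Res}$, which depends on the unknown model.

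### C. Dependent noise

Assumption (A1) cannot be dropped from Theorem 4, even if all mixed moments up to order $k$ are known.

**Example.** By Carathéodory's theorem, some law $\mu$ on $\{\pm1\}^m$ with at most $(m+1)^k$ atoms has the same mixed moments as the uniform law up to order $k$. Hoeffding's inequality and a union bound give a sign vector $s$ such that
$$|\langle u,s\odot u'\rangle|\lesssim\sqrt{m\log m}\tag{11}$$
whenever $u$ and $u'$ are differences of atoms. Here $\odot$ is the entrywise product.

Let $X_0\sim\mu$, $s\odot X_1\sim\mu$ and $Z\sim N(0,I)$ be independent, and put $y=X_0+X_1+Z$. In model $j$, take $x=X_j$. Both models satisfy (A2) and (A3). Up to order $k$, their noise has the mixed moments of one and the same i.i.d. law.

Estimate $(X_0,X_1)$ by least squares over pairs of atoms. The errors $u_0,u_1$ satisfy $\|u_0+u_1\|^2\le2\langle Z,u_0+u_1\rangle$. The right side is bounded by the maximum of polynomially many centered Gaussians of variance $O(m)$. Together with (11), this gives $\mathbb E\|u_j\|^2\lesssim\sqrt{m\log m}$. In both models, therefore,
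$$\operatorname{Res}(R_0)\le\mathcal J_{\rm mse}(R_0)\to0\qquad(m\to\infty).$$
However, $\mathbb E\|X_0-X_1\|^2=2m$. Every denoiser thus has $\mathcal E\ge\frac12-o(1)$ in one of the models. This is consistent with [1, Proposition 4], because the two models have different sets $\mathcal R_\epsilon$.

## V. Conclusion

Under (A1)–(A3), a Bayes denoiser with residual at most $\epsilon$ can be learned from the law of the noisy image with excess error $O(\epsilon^{2k/(k+2)})$. This rate is optimal whenever the next moment is undetermined. The choice of regularizer matters: an $L^1$ penalty on the $k$th derivative attains the rate, while constraining or quadratically penalizing the residual does not in general.

The results concern unlimited data and unrestricted function classes, and we have not tested the loss numerically. They do not cover heavy tails or image-dependent variances, as in Poisson noise. Theorem 4 also assumes that the Bayes denoiser is partially linear, which the $O(\epsilon)$ bound of [1] does not.

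## Appendix A. Additional proofs for Section III

### A. Proof of Lemma 1

Integrating (1) gives
$$|\log f(t+u)-\log f(t)|\le\Lambda|u|(2+|t|)\qquad(|u|\le1),\tag{12}$$
$$f(\pm(t+u))\le f(\pm t)\exp\Big(\Lambda u-\frac{tu}\Lambda-\frac{u^2}{2\Lambda}\Big)\qquad(t,u\ge0).\tag{13}$$
By (12), $f(0)\lesssim1$. Then (13) with $t=0$ proves (a). Inequality (13) also gives
$$(1+t)\int_0^\infty(1+u)^kf(\pm(t+u))\,du\lesssim f(\pm t)\qquad(t\ge0).\tag{14}$$

For $t\ge0$, (14) shows $\tau(t)\lesssim1$, and (12) shows
$$\tau(t)\ge e^{-\Lambda}\int_0^{1/(2+t)}(t+u)\,du\gtrsim1 .$$
The case $t<0$ is symmetric, because $f$ has mean zero. By Cauchy–Schwarz and Fubini,
$$\operatorname{Var}u(n)\le\mathbb E(u(n)-u(0))^2\le\mathbb E\Big[n\int_0^nu'^2\Big]=\mathbb E\,\tau(n)u'(n)^2 .$$
This proves (b).

For (c), the moment–cumulant recursion says that (3) holds for polynomials of degree less than $k$. For $u\in C_c^k$, expand $u,u',\dots,u^{(k-1)}$ at zero, with integral remainders in $u^{(k)}$. The polynomial parts cancel. Fubini's theorem then gives (3) with
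$$V(t)f(t)=\int_t^\infty\Big[\frac{s(s-t)^{k-1}}{(k-1)!}-\sum_{l=1}^{k-1}\frac{\kappa_{l+1}(s-t)^{k-1-l}}{l!\,(k-1-l)!}\Big]f(s)\,ds$$
for $t>0$, and with $-\int_{-\infty}^t$ in place of $\int_t^\infty$ for $t<0$. By (a) and (14), $|V|\lesssim1$. For general $u$, multiply by a smooth cutoff at a scale tending to infinity, and use dominated convergence. ∎

### B. Proof of Proposition 3

For bounded $\ell$ we may take $G=0$. We therefore assume that
$$b:=\ell^{1/(2k+3)}\ge4 .$$
By Jensen's inequality and Lemma 1(a), every fixed moment of $h(y)$ is bounded by a constant.

Let $\tau_\theta$ be the function of Lemma 1(b) for $f_\theta$, and define
$$w(t)=\int_t^\infty hp=\mathbb E\big[\tau_\theta(t-x)\,p_\theta(t)\big],\qquad v=\log w .$$
The functions $p$ and $hp$ are continuous, by dominated convergence. Hence $w$ is $C^1$, and
$$w\asymp p,\qquad w'=-hp,\qquad v'=-\omega h,\qquad \omega:=p/w\in[\omega_0,\omega_1],\tag{15}$$
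for positive constants $\omega_0,\omega_1$.

Call a point $t$ *flat* if $|v(s)-v(t)|<1$ whenever $|s-t|\le2$, and *steep* otherwise. We first replace $h$ by a smooth function.

**Lemma 8.** *There is a smooth $F$ with $F,F',F''\in L^4(p)$ such that*
$$\int_{\rm flat}F''^2\,p\lesssim\epsilon_*^2,\qquad E:=\int\big[(h-F)^2+F''^2\big]p\lesssim b^5\epsilon_*^2+\ell^{-2k-2}.$$

*Proof.* Let $\mathcal U$ be the set of points at distance less than $1$ from a flat point. Choose a smooth function $\rho:\mathbb R\to[1/b,1]$ with $|\rho'|+|\rho''|\lesssim1$, equal to $1$ at flat points and to $1/b$ outside $\mathcal U$. Let $\zeta$ be a fixed smooth, even probability density supported in $[-1,1]$, and set
$$F(t)=\int h(s)\,\frac1{\rho(t)}\,\zeta\Big(\frac{s-t}{\rho(t)}\Big)ds,\qquad\Xi=(h-F)^2+F''^2 .$$
The kernel reproduces affine functions. For $j\le2$, its $j$th derivative in $t$ is $O(\rho(t)^{-1-j})$. Hence, for every affine $a$,
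$$\Xi(t)\lesssim(h-a)^2(t)+\rho(t)^{-5}\int_{|s-t|\le\rho(t)}(h-a)^2(s)\,ds.\tag{16}$$

By (12), for $|u|\le1$ we have
$$\mathbb E\,h(y+u)^4\le\mathbb E\big[h(y)^4e^{\Lambda(2+|n|)}\big]\lesssim1 .$$
Also, $|F^{(j)}(t)|\lesssim b^3\int_{-1}^1|h(t+u)|\,du$ for $j\le2$. This proves the $L^4$ claim and shows that $\mathbb E\,\Xi(y)^2\lesssim b^{12}$.

Let $a_\theta$ be the minimizer in the definition of $\epsilon_*$. Put $r(t)=\mathbb E[(h-a_\theta)^2(t)\,p_\theta(t)]$, so that $\int r=\epsilon_*^2$. For a constant $K\ge1$ to be chosen, let
$$\tilde p(t)=\mathbb E\big[p_\theta(t)\,\mathbf 1\{|t-x|\le K/\rho(t)\}\big].$$
On the event in this indicator, (12) gives $p_\theta(t)\le e^{\Lambda(2+K)}p_\theta(s)$ for $|s-t|\le\rho(t)$. Apply (16) with $a=a_\theta$ and average over $\theta$:
$$\Xi(t)\,\tilde p(t)\lesssim r(t)+\rho(t)^{-5}\int_{t-1}^{t+1}r.\tag{17}$$

If $t\in\mathcal U$, then $p(t\pm1)\lesssim p(t)$, by (15) and the definition of flatness. When $|t-x|>K$, compare $p_\theta(t)$ with its value one unit closer to $x$, using (13). This gives
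$$p(t)-\tilde p(t)\le e^{\Lambda-(K-1)/\Lambda}\big(p(t-1)+p(t+1)\big).$$
Fix $K$ so that $\tilde p\ge p/2$ on $\mathcal U$. Integrating (17) over the flat points, where $\rho=1$, proves the first bound.

Integrating (17) over $\mathbb R$ gives $\int\Xi\tilde p\lesssim b^5\epsilon_*^2$, which also bounds $\int_{\mathcal U}\Xi p$. The remaining part of $E$ is
$$\int_{\mathcal U^c}\Xi\,(p-\tilde p)\le\mathbb E\big[\Xi(y)\mathbf 1\{|n|>b\}\big]\lesssim b^6\,\mathbb P(|n|>b)^{1/2}\lesssim\ell^{-2k-2},$$
where the last step uses Lemma 1(a). ∎

The next lemma says that $F$ is nearly increasing. Write $F'_-=\max(-F',0)$ and
$$\beta=(h-F)^2+F'_-\min(F'_-,1)^2 .$$

**Lemma 9.** $\int\beta w\lesssim E$.

*Proof.* The function $u=\min(F'_-,1)$ is locally Lipschitz, with $|u'|\le|F''|$ almost everywhere. Both $u^2Fw$ and its derivative are integrable, so the derivative has integral zero. Since $u^2F'=-u^2F'_-$ and $w'=-hp$, this means
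$$\int u^2F'_-\,w=2\int u'\,(uF)\,w-\int(uF)^2p+\int(uF)\,u\,(F-h)\,p .$$
Apply Young's inequality to the first and third terms, using $w\lesssim p$ and $u\le1$. The negative term absorbs the resulting multiples of $\int(uF)^2p$. What remains is $\lesssim E$. ∎

For a compact interval $J$, define its *defect*
$$\Delta(J)=\int_J|h-F|+|J|\int_JF'_- ,$$
and let $\Delta_0=1/(4\omega_1)$. Once $v$ starts to descend, it continues to do so until a defect $\Delta_0$ has accumulated.

**Lemma 10.** *(a) Let $s_1<s_2\le s_3$, with $v(s_1)-v(s_2)=1$ and $\Delta([s_1,s_3])\le\Delta_0$. Then*
$$v(s')\le v(s)+\frac14-2\omega_0\Delta_0\,\frac{s'-s}{s_2-s_1}\qquad(s_2\le s\le s'\le s_3).$$
*(b) If $\Delta(J)\ge\Delta_0$, then $\int_J\beta\gtrsim(1+|J|)^{-5}$.*

*Proof.* (a) By (15), $\int_{s_1}^{s_2}\omega F\ge1-\omega_1\Delta_0=3/4$. So $F\ge3\Delta_0/(s_2-s_1)$ somewhere in $[s_1,s_2]$. Since $\int_{s_1}^{s_3}F'_-\le\Delta_0/(s_2-s_1)$, we have $F\ge2\Delta_0/(s_2-s_1)$ throughout $[s_2,s_3]$. The claim follows from
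$$v(s)-v(s')=\int_s^{s'}\omega h\ge\int_s^{s'}\omega F-\frac14 .$$

(b) If $\int_J|h-F|\ge\Delta_0/2$, use Cauchy–Schwarz. Otherwise, the average of $F'_-$ over $J$ is at least $2a$, where $a=\Delta_0/(4|J|^2)$. The set $\{F'_-\ge a\}$ then contributes at least $a|J|$ to $\int_JF'_-$. Hence
$$\int_J\beta\ge a|J|\min(a,1)^2\gtrsim(1+|J|)^{-5}.\qquad∎$$

We now choose, for each $t$, an interval to which the curvature $F''(t)$ will be moved. Put $d(t)=\ell$ for flat $t$ and $d(t)=b$ for steep $t$. Let $q=(2k+1)(2k+3)+2k-1$.

**Lemma 11.** *For each $t$ there is a nondegenerate compact interval $I_t\subset[t-d(t),t+d(t)]$ with the following two properties. On the convex hull $H_t$ of $I_t\cup\{t\}$, we have $w\lesssim w(t)$. Moreover,*
$$d(t)^{-2}|I_t|^{2-2k}\max_{I_t}w\ \lesssim\ \ell^{-2k}w(t)+\int_{t-\ell}^{t+\ell}\big(\ell\beta+\ell^{-2k-1}|h|^q\big)w.\tag{18}$$

*Proof.* We distinguish four cases.

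*Case 1: $t$ is flat, and $v\le v(t)+1$ on $[t,t+\ell]$ or on $[t-\ell,t]$.* Take that interval as $I_t$. The left side of (18) is $\lesssim\ell^{-2k}w(t)$.

*Case 2: $t$ is flat, and Case 1 fails.* Let $t_-<t<t_+$ be the nearest points at which $v=v(t)+1$. Both are within distance $\ell$ of $t$. Let $s_2$ minimize $v$ on $[t_-,t_+]$, and let $s_1<s_2<s_3$ be the points nearest to $s_2$ at which $v=v(s_2)+1$. Set $I_t=J=[s_1,s_3]$. Then $H_t\subset[t_-,t_+]$, where $v\le v(t)+1$. By Lemma 10(a), $\Delta(J)>\Delta_0$.

Now let $t$ be steep. Take a point nearest to $t$ at which $|v-v(t)|=1$. It is within distance $2$ of $t$. Let $[s_1,s_2]$ be the interval between this point and $t$, so that $|v-v(t)|\le1$ on $[s_1,s_2]$. Reflecting the line, and replacing $h,F$ by $-h(-\,\cdot),-F(-\,\cdot)$, preserves $v'=-\omega h$ and the defects. We may therefore assume that $v(s_1)-v(s_2)=1$.

*Case 3: $t$ is steep, and $\Delta([s_1,t+b])\le\Delta_0$.* Take $I_t=[t+b-1,t+b]$. Lemma 10(a) gives $w\lesssim w(t)$ on $H_t$. It also gives, for a constant $c>0$,
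$$\max_{I_t}w\lesssim e^{-cb}w(t)\lesssim\ell^{-2k}w(t).$$

*Case 4: $t$ is steep, and Case 3 fails.* Let $s_3\ge s_2$ be minimal such that $J=[s_1,s_3]$ has $\Delta(J)\ge\Delta_0$. Either $s_3=s_2$, or $\Delta(J)=\Delta_0$ and Lemma 10(a) applies. In both situations,
$$\max_Jv\le v(t)+2,\qquad v(s_3)\le\min_Jv+3 .$$
The oscillation of $v$ on $J$ is at least $1$. Choose $I_t=[s',s_3]\subset J$ on which it is exactly $1$. Then $H_t\subset J$.

It remains to prove (18) in Cases 2 and 4. In both cases, $I_t\subset J\subset[t-d(t),t+d(t)]$, the oscillation of $v$ on $I_t$ is $1$, and
$$\Delta(J)\ge\Delta_0,\qquad\max_{I_t}w\lesssim\min_Jw .$$

Suppose first that $|I_t|\ge1/b$. By Lemma 10(b), the left side of (18) is
$$\lesssim d(t)^{-2}|I_t|^{2-2k}(1+|J|)^5\int_J\beta w .$$
In Case 2 with $|I_t|\ge1$, the factor before the integral is $\lesssim\ell^{-2}|I_t|^3\lesssim\ell$. In the other situations $|J|\le2b$, and the factor is $\lesssim b^{2k+3}=\ell$.

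Suppose finally that $|I_t|<1/b$. By (15), $\int_{I_t}|h|\gtrsim1$, so Hölder's inequality gives $\int_{I_t}|h|^q\gtrsim|I_t|^{1-q}$. Hence
$$|I_t|^{2-2k}\max_{I_t}w\lesssim|I_t|^{q+1-2k}\int_{I_t}|h|^qw\le\ell^{-2k-1}\int_{I_t}|h|^qw.\qquad∎$$

**Completion of the proof.** Shrinking $I_t$ by at most half changes only the constants in Lemma 11. We may therefore take $I_t$ to be the first suitable interval in a fixed list of the intervals with rational endpoints. This makes $t\mapsto I_t$ measurable. Since $w$ is positive and continuous, (18) shows that $|I_t|$ is locally bounded below.

Let $\chi_t$ be a fixed smooth increasing step from $0$ to $1$, rescaled so that its transition takes place on $I_t$. Define
$$K_t(s)=(s-t)_+-(s-t)\chi_t(s),\qquad G(s)=F(s)-\int F''(t)K_t(s)\,dt .$$
The function $K_t$ vanishes outside $H_t$, and $|K_t|\le d(t)$. By Lemma 8 and $b^7\le\ell$,
$$\int d^4F''^2w\lesssim\ell^4\epsilon_*^2+b^4E\lesssim\ell^4\epsilon_*^2+\ell^{-2k}.\tag{19}$$

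**I) The approximation error.** The function $d$ takes at most two values, so $\int d(t)^{-1}\mathbf 1\{|s-t|\le d(t)\}\,dt\le4$. By Cauchy–Schwarz,
$$(G-F)^2(s)\le4\int d(t)^3F''(t)^2\,\mathbf 1\{s\in H_t\}\,dt .$$
Multiply by $w(s)$ and integrate. Since $w\lesssim w(t)$ on $H_t$ and $|H_t|\le2d(t)$, the result is bounded by a constant times (19). Together with Lemma 8, this gives
$$\int(G-h)^2p\lesssim\ell^4\epsilon_*^2+\ell^{-2k}.$$

**II) The $k$th derivative.** For $s$ in a bounded interval, only $t$ in a larger bounded interval $B$ contribute to $G(s)$. By Taylor's formula, $F(s)-\int_BF''(t)(s-t)_+\,dt$ is affine for these $s$. Hence $G$ is smooth, and for $2\le l\le k$,
$$G^{(l)}(s)=\int F''(t)\,\partial_s^l\big[(s-t)\chi_t(s)\big]dt,\qquad\big|\partial_s^l[(s-t)\chi_t(s)]\big|\lesssim d(t)|I_t|^{-l}\mathbf 1_{I_t}(s).$$
Using the arithmetic–geometric mean inequality, and then (18), (19) and Lemmas 8 and 9, we obtain
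$$\begin{aligned}\int|G^{(k)}|w&\lesssim\int|F''(t)|\,d(t)\,|I_t|^{1-k}\max_{I_t}w\;dt\\
&\lesssim\int d^4F''^2w+\int d(t)^{-2}|I_t|^{2-2k}\max_{I_t}w\;dt\\
&\lesssim\ell^4\epsilon_*^2+\ell^{-2k}+\ell^2E+\ell^{-2k}\int|h|^qw\\
&\lesssim\ell^4\epsilon_*^2+\ell^{-2k}.\end{aligned}$$

**III) Compact support.** Since $|I_t|\le2\ell$, the same estimate shows that $G^{(l)}\in L^1(p)$ for $2\le l<k$. We also have $G'\in L^1(p)$, because $F',F''\in L^1(p)$ and $K_t'$ is supported in $H_t$ with $\int|K_t'|\lesssim\ell$. Multiply $G$ by a smooth cutoff at a scale tending to infinity. By dominated convergence, the integral in (4) converges to its value at $G$. This proves Proposition 3. ∎
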